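\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Par}{\mathcal{P}}
\newcommand{\ops}[1]{\mathrm{ops}(#1)}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Exact Thresholds and Acceleration for Distributed Generalized Momentum Without Delay Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Momentum algorithms are known to tolerate arbitrary finite delays when the Hessian is $\mu$-diagonally dominant with diagonal entries at most $L$. However, existing guarantees require the momentum to be of order $1/\kappa$, where $\kappa=L/\mu$, and their rates are no better than that of gradient descent. We remove both limitations for the generalized momentum algorithm of Pond, Zhao, and Hale. We first find the exact convergence threshold of its single-step form. Below the threshold the algorithm converges linearly, and above it the algorithm can oscillate forever, even with bounded delays. In particular, heavy ball with step size $\gamma<1/L$ and momentum $\beta\in[0,1)$ converges for every $\kappa$ if and only if $\sqrt{\gamma L}+\sqrt\beta\le1$. Then we show that momentum accelerates convergence under total asynchrony. If the absolute off-diagonal row sums of the Hessian are at most $c$, the number of operation cycles falls from order $\kappa$ to order $\sqrt{\kappa(1+c/\mu)}$, up to a logarithm. No tuning with momentum in $[0,1]$ improves this order.
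\end{abstract}

\section{Introduction}
Convex programs in learning, control, and networking are often split among processors that cannot be kept in step. An algorithm is called ``totally asynchronous'' if it tolerates any finite delays in computation and communication, with no bound on their length~\cite{BT}. The classical example is projected gradient descent (GD) on an objective with a diagonally dominant Hessian.

Pond, Zhao, and Hale~\cite{PZH} extended this guarantee to a generalized momentum (GM) algorithm that contains the heavy ball (HB) method~\cite{Polyak} and Nesterov's accelerated gradient (NAG) method~\cite{Nesterov}. It has a step size $\gamma$, an extrapolation parameter $\lambda$, and a momentum parameter $\beta$, and it takes two GM steps per computation. Let $\mu$ be the margin of diagonal dominance, let $L$ bound the diagonal of the Hessian, and put $\kappa=L/\mu$. Their main result~\cite[Theorem~3]{PZH} states that, for parameters in a set $C_1\cup C_2$, the error shrinks by a factor $\alpha<1$ in each operation cycle. Throughout that set,
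\begin{equation}\label{eq:old}
\beta<\frac{1}{2(\kappa-1)}\qquad\text{and}\qquad \alpha\ge1-\gamma\mu>1-\frac1\kappa .
\end{equation}
Thus almost no momentum is allowed on ill-conditioned problems, and the guaranteed rate never beats the rate $1-\gamma\mu$ of GD.

In this paper we determine how much momentum total asynchrony allows and how much speed it can provide. The restrictions in~\eqref{eq:old} come from bounding a processor's current and previous iterates separately. A processor's own two iterates are never outdated, so we treat them together as the state of a second-order filter. Delays affect only the input of this filter, and its peak-to-peak gain decides convergence.

\subsection{Summary of Main Contributions}
We study the double-step algorithm of~\cite{PZH} (dGM) and its simpler single-step form (sGM). We obtain:
\begin{itemize}
\item Linear convergence of both algorithms on sets that contain $C_1\cup C_2$ and allow every $\beta\in[0,1)$, with constants independent of the network (Theorem~\ref{thm:rate} and Corollaries~\ref{cor:contain}--\ref{cor:over}).
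\item The exact convergence threshold of sGM (Theorems~\ref{thm:osc}--\ref{thm:main}).
\item A closed form for the parameters with which sGM converges for every $\kappa$, and its exact worst-case rate for those parameters (Corollary~\ref{cor:over}).
\item An accelerated rate for both algorithms, with a matching lower bound for sGM (Theorems~\ref{thm:acc}--\ref{thm:lower}). When the coupling between processors is $O(\mu)$, the unmodified algorithm of~\cite{PZH} needs $O(\sqrt\kappa\log(\kappa/\epsilon))$ cycles to reduce the error by a factor $\epsilon$.
\end{itemize}

\subsection{Related Work}
The closest work is~\cite{PZH}, which subsumes the totally asynchronous HB and NAG algorithms of~\cite{HB} and~\cite{NAG}. For linear systems, Chow, Frommer, and Szyld~\cite{CFS} gave a sufficient condition for asynchronous HB by taking absolute values in the iteration matrix. It also confines positive momentum to order $1/\kappa$. Totally asynchronous GD with vector blocks was studied in~\cite{Ubl}.

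Acceleration has been proved under a bound on the delays~\cite{A2BCD} and under a fixed delay that enters the tuning~\cite{DREAM}. It can also be recovered by having processors wait for one another to simulate synchronous rounds~\cite{Awerbuch}. The algorithms studied here use no delay information and never wait.

Several of our tools have precedents. Small-gain conditions in the $\ell_1$ norm are known to be exact for arbitrary time-varying perturbations~\cite{DO,KP}, and reachable sets are standard invariant sets for disturbed linear systems~\cite{KG}. Saturated second-order recursions were studied for digital filters in~\cite{EMT}. Two further steps are needed here. We must control the gain in the presence of projections and active constraints, and we must realize the worst perturbation by a single objective function with messages delivered in order. Periodic orbits were used to disprove convergence of centralized HB in~\cite{LRP,GTD}, and an exact criterion for that setting appears in~\cite{PT}. Our accelerated bound modifies the usual energy argument for NAG~\cite{Nesterov,FISTA}. The related trade-off between rate and $\ell_2$ gain is studied in~\cite{Gur}.

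\section{Preliminaries and Problem Statements}
Here we fix notation, recall the GM update, and pose three problems.

\subsection{Notation}
The Euclidean projection onto a closed convex set $I$ is $\Pi_I$. We write $\nabla_if=\partial f/\partial x_i$, $H=\nabla^2f$, and $s_+=\max\{s,0\}$. The extrapolation of a pair $(x,y)$ is
\[
\ex(x,y)=x+\lambda(x-y).
\]

\subsection{The Generalized Momentum Algorithm}
Fix $\gamma>0$ and $\lambda,\beta\ge0$. Given a current iterate $x$ and a previous iterate $y$, the centralized GM algorithm for minimizing $f$ over $\X$ computes
\[
x^+=\Pi_\X\big[x+\beta(x-y)-\gamma\nabla f(\ex(x,y))\big].
\]
It is HB when $\lambda=0$, NAG when $\lambda=\beta$, and GD when both vanish. On the scalar objective $\omega x^2/2$, its characteristic polynomial is
\[
P_\omega(s)=(s-1)(s-\beta)+\gamma\omega\Lambda(s),
\]
where $\Lambda(s)=(1+\lambda)s-\lambda$.

\subsection{Problem Statements}
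Processors $\V=\{1,\dots,n\}$ jointly minimize $f$ over $\X\subset\R^n$. Processor $i$ owns $x_i$, and $\nabla_if$ depends only on $x_i$ and on the variables of its neighbors $j\in\V_i$.

\begin{problem}\label{prob:1}
Find the threshold that separates the parameters for which GM converges under total asynchrony from those for which it does not.
\end{problem}
\begin{problem}\label{prob:2}
Find the parameters that work for every $\kappa$, and the worst-case rate that they give.
\end{problem}
\begin{problem}\label{prob:3}
Find the order of the number of operation cycles that the best tuning requires.
\end{problem}

\section{Totally Asynchronous Distributed Generalized Momentum Method}
This section defines the two algorithms and reduces each step to a scalar recursion. We use the following assumptions.

\begin{assumption}\label{ass:X}
$\X=\X_1\times\dots\times\X_n$, where each $\X_i$ is a nonempty compact interval.
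\end{assumption}
\begin{assumption}\label{ass:f}
$f$ is twice continuously differentiable near a box $\Y=\Y_1\times\dots\times\Y_n$ that contains $\ex(x,y)$ for all $x,y\in\X$.
\end{assumption}
\begin{assumption}\label{ass:H}
For constants $0<\mu<L$, all $i\in\V$, and all $w\in\Y$,
\[
\mu+\sum_{j\ne i}|H_{ij}(w)|\le H_{ii}(w)\le L .
\]
\end{assumption}

In~\cite{PZH} the Hessian bounds are stated on $\X$ but are applied at extrapolated points, so we state them on $\Y$. One may take $\Y=\X$ for HB, and $\Y=2\X-\X$ for all $\lambda\le1$. The objective is strongly convex, and we denote its minimizer over $\X$ by $x^\star$.

Processor $i$ holds a pair $z^i_j=(x^i_j,y^i_j)\in\X_j^2$ for each $j\in\V_i\cup\{i\}$. A \emph{step at the point $w$} replaces its own pair $(x,y)=z^i_i$ by $(x^+,x)$, where
\begin{equation}\label{eq:step}
x^+=\Pi_{\X_i}\big[x+\beta(x-y)-\gamma\nabla_if(w)\big].
\end{equation}
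Entries of $w$ outside $\V_i\cup\{i\}$ have no effect, and in the analysis we set them equal to those of $x^\star$.

\subsection{The Single-Step Method}
An sGM computation is one step at the point with entries $w_j=\ex(x^i_j,y^i_j)$. In~\cite{PZH} this law is analyzed only in the synchronous setting.

\subsection{The Double-Step Method}
A dGM computation is an sGM computation followed by a second step. In the second step, $w_i$ is the extrapolation of processor $i$'s new pair, and $w_j=\ex(y^i_j,x^i_j)$ for $j\in\V_i$. This is the update law of~\cite[Algorithm~1]{PZH}, including the reversed order of the neighbors' pairs.

\subsection{The Totally Asynchronous GM Algorithm}
Let $K^i\subseteq\mathbb N$ be the set of times at which processor $i$ computes. Algorithm~\ref{alg} states both methods.

\begin{algorithm}
\caption{Totally Asynchronous sGM or dGM}\label{alg}
\begin{algorithmic}[1]
\State Choose arbitrary initial pairs $z^i_j(0)\in\X_j^2$.
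\For{$k\in\mathbb N$ and $i\in\V$}
\State Overwrite each $z^i_j$ by the latest message that has arrived from $j$, if any.
\If{$k\in K^i$}
\State Obtain $z^i_i(k+1)$ by one computation.
\State Send $z^i_i(k+1)$ to all neighbors.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

To describe a step, define
\[
a=\gamma L,\quad r=\beta-a\lambda,\quad p=1+r-a,\quad q=1-1/\kappa,
\]
so that $P_L(s)=s^2-ps+r$.

\begin{lemma}\label{lem:local}
Let Assumptions~\ref{ass:X}--\ref{ass:H} hold, and translate coordinates so that $x^\star=0$. For $w\in\Y$, the step~\eqref{eq:step} has the form
\begin{equation}\label{eq:local}
x^+=\Pi_I[px-ry+av-b],\qquad |v|\le q\|w\|_\infty,
\end{equation}
where $I=\X_i\ni0$ and $b=\gamma\nabla_if(0)$. If $b>0$ then $\min I=0$, and if $b<0$ then $\max I=0$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:basic}.\end{proof}

The impulse responses from $v$ to $x$ and to $\ex(x,y)$ are
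\begin{gather*}
h_{-1}=0,\qquad h_0=a,\qquad h_{l+1}=ph_l-rh_{l-1},\\
g_l=(1+\lambda)h_l-\lambda h_{l-1}\qquad(l\ge0).
\end{gather*}
For $\rho\in(0,1]$, define the possibly infinite gains
\[
\Gamma_0(\rho)=\sum_{l\ge0}|h_l|\rho^{-l-1},\qquad
\Gamma(\rho)=\sum_{l\ge0}|g_l|\rho^{-l-1}.
\]
We locate the convergence threshold within the set
\[
\Par=\{(\gamma,\lambda,\beta):0<\gamma\le1/\mu,\ \lambda\ge0,\ 0\le r<1\}.
\]
It contains every tuning with $\gamma\le1/L$ and $0\le\lambda\le\beta<1$, and every HB tuning with $\gamma\le1/\mu$ and $\beta<1$.

\section{Convergence Analysis}
We now solve Problems~\ref{prob:1} and~\ref{prob:2} in the asynchrony model of~\cite{PZH}.

\begin{assumption}\label{ass:TA}
Every processor computes infinitely often and receives infinitely many messages from each neighbor. Messages on each link arrive in order.
\end{assumption}

Put $k_0=0$. Let $k_{\nu+1}$ be the first time at which every stored pair is the result of a computation made at time $k_\nu$ or later. The number of completed \emph{operation cycles} is $\ops k=\max\{\nu:k_\nu\le k\}$, which tends to infinity. The error is
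\[
E(k)=\max_{i\in\V}\ \max_{j\in\V_i\cup\{i\}}\|z^i_j(k)-(x_j^\star,x_j^\star)\|_\infty .
\]

\begin{definition}\label{def}
Fix $(\gamma,\lambda,\beta,\mu,L)$. A method \emph{converges at rate $\rho$} if there is a constant $C$ such that
\[
E(k)\le C\rho^{\ops k}E(0)
\]
for all $k$, all $n$, all initial pairs, and all problems and schedules satisfying Assumptions~\ref{ass:X}--\ref{ass:TA}. It \emph{converges linearly} if this holds for some $\rho<1$. It \emph{can oscillate} if some such problem has a nonconstant periodic run in which all processors compute at all times and delays are bounded.
\end{definition}

The next lemma is the asynchronous convergence theorem of~\cite[Section~6.2]{BT}, with cycles counted as in~\cite{PZH}.

\begin{lemma}\label{lem:nested}
For each $j$, let $\Z_j(0)\supseteq\Z_j(1)\supseteq\cdots$ be sets with $z^i_j(0)\in\Z_j(0)$. Suppose that a computation by processor $i$ returns a pair in $\Z_i(\nu+1)$ whenever all of its pairs satisfy $z^i_j\in\Z_j(\nu)$. Under Assumption~\ref{ass:TA}, $z^i_j(k)\in\Z_j(\ops k)$ for all $k$.
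\end{lemma}
\begin{proof}See Appendix~\ref{app:basic}.\end{proof}

The sets used in~\cite{PZH} are squares. We replace them by sets adapted to both the filter and the constraint.

\begin{lemma}\label{lem:inv}
Let $I$ and $b$ be as in Lemma~\ref{lem:local}. Suppose $\rho\in(0,1)$, $\Gamma_0(\rho)<\infty$, $r\ge0$, and $p\ge-\rho$. There are sets $S(M)\subseteq I^2$, increasing in $M\ge0$, with the following properties.
\begin{enumerate}
\item[(a)] If $(x,y)\in S(M)$, $|v|\le M$, and $x^+=\Pi_I[px-ry+av-b]$, then $(x^+,x)\in S(\rho M)$.
\item[(b)] On $S(M)$ we have $|x|,|y|\le\Gamma_0(\rho)M/\rho$ and
\[
|\ex(x,y)|\le\max\{\Gamma(\rho),\lambda\Gamma_0(\rho)/\rho\}M .
\]
\item[(c)] $S(M)$ contains all $(x,y)\in I^2$ with $|x|,|y|\le aM/3$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:inv}.\end{proof}

\begin{theorem}\label{thm:rate}
Let $(\gamma,\lambda,\beta)\in\Par$ and $\rho\in(0,1)$, with $\Gamma_0(\rho)<\infty$.
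\begin{enumerate}
\item[(i)] If $q\max\{\Gamma(\rho),\lambda\Gamma_0(\rho)/\rho\}\le1$, then sGM converges at rate $\rho$.
\item[(ii)] If $q(1+2\lambda)\Gamma_0(\rho)\le\rho^2$, then dGM converges at rate $\rho^2$.
\end{enumerate}
In both cases one may take $C=3\Gamma_0(\rho)/(a\rho)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:rate}.\end{proof}

The following converse holds for all $\gamma>0$ and $\lambda,\beta\ge0$.

\begin{theorem}\label{thm:osc}
If the roots of $P_L$ lie in the open unit disc and $q\Gamma(1)>1$, then sGM can oscillate.
\end{theorem}
\begin{proof}See Appendix~\ref{app:osc}.\end{proof}

Together these give our main result, which solves Problem~\ref{prob:1} for sGM.

\begin{theorem}\label{thm:main}
Let $(\gamma,\lambda,\beta)\in\Par$ with $\lambda\le1$. If
\[
\sum_{l\ge0}|g_l|<\frac{\kappa}{\kappa-1},
\]
then sGM converges linearly. If the reverse strict inequality holds, then sGM can oscillate.
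\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The first corollary shows that no parameters from~\cite{PZH} are lost, including those with $\lambda>1$. The second solves Problem~\ref{prob:2}.

\begin{corollary}\label{cor:contain}
Both sGM and dGM converge linearly if $(\gamma,\lambda,\beta)\in\Par$ and $q(1+2\lambda)\Gamma_0(1)<1$. All parameters in $C_1\cup C_2$, formed with the constants $\mu$ and $L$, satisfy these conditions.
\end{corollary}

\begin{corollary}\label{cor:over}
Let $\gamma L<1$ and $0\le\lambda\le\beta<1$, and consider the condition
\begin{equation}\label{eq:over}
\sqrt{\gamma L}+\sqrt{\beta-\gamma L\lambda}\le1 .
\end{equation}
\begin{enumerate}
\item[(i)] Suppose~\eqref{eq:over} holds, and let $\rho_\star$ be the larger root of $P_\mu$. For every $\mu\in(0,L)$, sGM converges at rate $\rho_\star$ and at no smaller rate. If $\beta>0$, then $\rho_\star<1-\gamma\mu$. Also, dGM converges linearly if $\lambda<1/(2(\kappa-1))$.
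\item[(ii)] If~\eqref{eq:over} fails, then both methods can oscillate for all sufficiently small $\mu$.
\end{enumerate}
\end{corollary}
\begin{proof}Both corollaries are proved in Appendix~\ref{app:main}.\end{proof}

For HB and NAG, condition~\eqref{eq:over} reads
\[
\beta\le(1-\sqrt{\gamma L})^2\qquad\text{and}\qquad
\beta\le\frac{1-\sqrt{\gamma L}}{1+\sqrt{\gamma L}},
\]
respectively. The HB condition is necessary and sufficient for convergence at every $\kappa$ under both update laws. Unlike the bound in~\cite{PZH}, ours carry a prefactor $C$, which allows for the transient overshoot that large momentum can cause.

\section{Operation Complexity}
To solve Problem~\ref{prob:3}, we measure how strongly the processors interact. A problem has \emph{coupling at most $c$} if $\sum_{j\ne i}|H_{ij}(w)|\le c$ for all $i$ and all $w\in\Y$. Assumption~\ref{ass:H} always permits $c=L-\mu$. We therefore take $0\le c\le L-\mu$ and put
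\[
m=\mu+c .
\]
Weak coupling does not help GD with a common step size. Even when $c=0$, curvature $L$ forces $\gamma<2/L$, and curvature $\mu$ then forces a rate of at least $1-2/\kappa$. A slightly overdamped NAG tuning does benefit from it.

\begin{theorem}\label{thm:acc}
Let Assumptions~\ref{ass:X}--\ref{ass:TA} hold with coupling at most $c$. Choose $0<t\le\frac12\sqrt{m/L}$ and set
\[
\gamma=\frac{2t^2}{m},\qquad\lambda=\beta=\frac{(1-t)(1-2t)}{1-2t^2}.
\]
Then the iterates of sGM satisfy
\[
E(k)\le5\sqrt{\frac{m}{\mu t^3}}\,\exp\Big(-\frac{t\mu}{4m}\ops k\Big)E(0).
\]
The same bound holds for dGM if also $t\le\mu/(10m)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:acc}.\end{proof}

The proof also covers vector blocks. In that case $\X_i$ is any nonempty compact convex set, $\Y_i$ is convex, and each block is measured in the Euclidean norm. The Hessian conditions become $mI\preceq H_{ii}\preceq LI$ and $\sum_{j\ne i}\|H_{ij}\|_2\le c$.

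Taking the largest allowed $t$ gives the following counts.

\begin{corollary}
In Theorem~\ref{thm:acc}, the largest allowed $t$ gives $E(k)\le\epsilon E(0)$ for sGM once
\[
\ops k\ge8\sqrt{\kappa(1+c/\mu)}\,\log\frac{15\kappa^{3/4}}{\epsilon},
\]
and for dGM once
\[
\ops k\ge\max\Big\{8\sqrt{\kappa(1+c/\mu)},\,40(1+c/\mu)^2\Big\}\log\frac{160\kappa^2}{\epsilon}.
\]
\end{corollary}

For sGM the factor before the logarithm is $O(\kappa)$ always, $o(\kappa)$ when $c=o(L)$ and $\kappa\to\infty$, and $O(\sqrt\kappa)$ when $c=O(\mu)$. The next theorem shows that this factor is optimal up to an absolute constant.

\begin{theorem}\label{thm:lower}
Let $\gamma>0$, $\lambda\ge0$, $\beta\in[0,1]$, and $\delta\in(0,1)$. Suppose sGM converges at rate $1-\delta$ when Definition~\ref{def} is restricted to problems with coupling at most $c$. Then
\[
\delta\le\frac{24}{\sqrt{\kappa(1+c/\mu)}} .
\]
\end{theorem}
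\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\section{Examples}
Take $\kappa=100$ and $\gamma=1/(4L)$. The conditions of~\cite{PZH} allow $\beta<1/800$ for HB and $\beta<1/798$ for NAG. Corollary~\ref{cor:over} allows $\beta\le1/4$ for HB under either update law, and $\beta\le1/3$ for single-step NAG. These two limits stay the same as $\kappa$ grows.

The threshold can also be evaluated outside~\eqref{eq:over}. Consider single-step HB with $0<\beta<1$, $\gamma\mu\le1$, and
\[
\gamma L=1+\beta-2\sqrt\beta\cos(\pi/N)
\]
for an integer $N\ge2$. Then $h_0,\dots,h_{N-1}\ge0$, $h_{l+N}=-\beta^{N/2}h_l$, and $\sum_lh_l=1$. Hence $\Gamma(1)=(1+\beta^{N/2})/(1-\beta^{N/2})$, and the threshold is
\[
\beta^{N/2}=\frac1{2\kappa-1}.
\]
Polyak's tuning for the spectral interval $[\mu,2L-\mu]$ has $N=2$ and $\Gamma(1)=(1-q^2)^{-1/2}$. It therefore converges under total asynchrony if $\kappa<2+\sqrt2$, and it can oscillate if $\kappa>2+\sqrt2$.

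\section{Conclusion}
We found the convergence threshold of totally asynchronous single-step generalized momentum, enlarged the known region for the double-step algorithm, and proved that both accelerate on weakly coupled problems. We have not treated equality in Theorem~\ref{thm:main} or located the threshold for parameters outside its hypotheses. The exact rate outside~\eqref{eq:over} and the exact threshold of dGM at a fixed $\kappa$ also remain open.

\appendix
Throughout the proofs, coordinates are translated so that $x^\star=0$. We use the Jury criterion: both roots of $s^2-ps+r$ lie in the open unit disc if and only if $|r|<1$ and $|p|<1+r$.

\subsection{Proofs of Lemmas~\ref{lem:local} and~\ref{lem:nested}}\label{app:basic}
For Lemma~\ref{lem:local}, put $v=w_i-(\nabla_if(w)-\nabla_if(0))/L$. Integrating the Hessian along the segment from $0$ to $w$ gives $|v|\le q\|w\|_\infty$, because
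\[
|1-H_{ii}/L|+\sum_{j\ne i}|H_{ij}|/L\le1-\mu/L .
\]
In every step $w_i=\ex(x,y)$, so substituting $\gamma\nabla_if(w)=a(w_i-v)+b$ in~\eqref{eq:step} gives~\eqref{eq:local}. The statements about $b$ are the optimality conditions at $0$.

For Lemma~\ref{lem:nested}, induction on $k$ shows that all stored pairs stay in their sets of level $0$. Suppose all pairs stored from time $k_\nu$ onward are in their sets of level $\nu$. Then all computations from that time onward return pairs of level $\nu+1$. Since messages arrive in order, every pair stored from time $k_{\nu+1}$ onward comes from such a computation. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:inv}}\label{app:inv}
Write $\Gamma_0=\Gamma_0(\rho)$ and $\Gamma=\Gamma(\rho)$. The series $\sum_lh_l\zeta^l=a/(1-p\zeta+r\zeta^2)$ converges absolutely for $|\zeta|\le1/\rho$. Hence both roots of $P_L$ have modulus less than $\rho$, so $r<\rho^2$ and $|p|<2$. Define the compact, convex, symmetric set
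\[
R=\Big\{\sum_{l\ge0}\rho^{-l-1}u_l\,(h_l,h_{l-1}):|u_l|\le1\Big\}.
\]
It has four properties.

(R1) If $(x,y)\in MR$ and $|v|\le M$, then $(px-ry+av,x)\in\rho MR$. To see this, shift the sequence $(u_l)$ by one place and insert $v/M$ as its first term.

(R2) The maxima of $|x|$, $|y|$, and $|\ex(x,y)|$ on $R$ are $\Gamma_0$, $\Gamma_0/\rho$, and $\Gamma$.

(R3) If $(x,y)\in MR$, then $(x',y)\in MR$ for some $|x'|\le|y|$. To see this, rescale a point of $MR$ whose second entry is maximal, and use (R2).

(R4) If $|x|,|y|\le aM/3$, then $(x,y)\in\rho MR$. Indeed, $(x,y)=\rho^{-1}u_0(a,0)+\rho^{-2}u_1(pa,a)$ with $u_0=\rho(x-py)/a$ and $u_1=\rho^2y/a$, and $|u_0|,|u_1|\le\rho M$.

\emph{Case $b=0$.} Define
\begin{align*}
U(M)&=\{y:(\xi,y)\in MR\text{ for some }\xi\in I\},\\
S(M)&=\{(x,y)\in I^2\cap MR:x\in U(\rho M)\}.
\end{align*}
Both sets increase with $M$. Each $U(M)$ is an interval containing $0$, and $\rho U(M)\subseteq U(\rho M)$ because $\rho I\subseteq I$. Property (b) follows from (R2). Property (c) follows by applying (R4) to $(x,y)$ and to $(0,x)$.

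For (a), put $\hat x=px-ry+av$. The set $\rho MR$ contains $(\hat x,x)$ by (R1), and it contains $(\xi,x)$ for some $\xi\in I$. The point $x^+=\Pi_I[\hat x]$ lies between $\hat x$ and $\xi$, so $(x^+,x)\in\rho MR$.

It remains to prove $x^+\in U(\rho^2M)$. This interval contains $0$ and $\rho x$, so we are done if $x^+$ lies between them. Otherwise, after negating $I,x,y,v$ if necessary, we have $x^+>\max\{0,\rho x\}$. Then $x^+>\min I$, so $x^+\le\hat x$, and thus $aM\ge x^+-px+ry$.

By (R1), the interval $\Xi=\{\xi:(\xi,x^+)\in\rho^2MR\}$ contains
\begin{align*}
\xi^+&=px^+-rx+a\rho M\\
&\ge(p+\rho)x^+-(r+\rho p)x+\rho ry .
\end{align*}
If $r+\rho p\ge0$, we use $x\le x^+/\rho$ to get
\[
\xi^+\ge(\rho-r/\rho)x^++\rho ry\ge\rho r\min I\ge\min I .
\]
If $r+\rho p<0$, we use $p+\rho\ge0$ and $x,y\ge\min I$ to get
\[
\xi^+\ge(-r-\rho p+\rho r)\min I\ge\min I,
\]
since the coefficient lies in $[0,\rho^2]$. By (R3), $\Xi$ also contains a point that is at most $x^+\le\max I$. Hence $\Xi$ meets $I$, which means $x^+\in U(\rho^2M)$.

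\emph{Case $b\ne0$.} By symmetry assume $b>0$, so that $\min I=0$. Let $S(M)$ consist of the pairs $(x,y)\in I^2$ such that $y\le\Gamma_0M/\rho$ and $(x,y')\in MR$ for some $y'\le y$. For such a pair, $0\le x\le\Gamma_0M$ and
\[
-\lambda\Gamma_0M/\rho\le-\lambda y\le\ex(x,y)\le\ex(x,y')\le\Gamma M .
\]
This proves (b), and (c) follows from (R4) and (R2).

For (a), put $\xi=px-ry'+av$. Then $(\xi,x)\in\rho MR$. Since $r\ge0$ and $b>0$, we have $0\le x^+\le\xi_+$. So $x^+=s\xi$ for some $s\in[0,1]$, and $(x^+,sx)\in\rho MR$. Finally, $sx\le x\le\Gamma_0M$, so $(x^+,x)\in S(\rho M)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
The term $l=0$ in either hypothesis gives $qa\le\rho$. Since $r\ge0$ and $\gamma\mu\le1$,
\[
p\ge\gamma\mu-a=-qa\ge-\rho .
\]
Lemma~\ref{lem:inv} therefore provides sets $S_i(M)$ for each processor. By (c), the initial pairs lie in the sets with $M_0=3E(0)/a$.

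Suppose every pair $z^i_j$ of processor $i$ lies in $S_j(M)$. In case (i), property (b) and Lemma~\ref{lem:local} give $|v|\le M$. An sGM computation thus returns a pair in $S_i(\rho M)$.

In case (ii), extrapolations in either order are bounded by $(1+2\lambda)\Gamma_0(\rho)M/\rho$, which gives $|v|\le\rho M$. The first step returns a pair in $S_i(\rho M)\subseteq S_i(M)$. The same bound on $v$ therefore holds in the second step, which returns a pair in $S_i(\rho^2M)$.

Apply Lemma~\ref{lem:nested} with $\Z_j(\nu)=S_j(\rho^\nu M_0)$ in case (i) and $\Z_j(\nu)=S_j(\rho^{2\nu}M_0)$ in case (ii). Property (b) gives the stated constant. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:osc}}\label{app:osc}
A \emph{linear computation with input $v$} applies the map $(x,y)\mapsto(px-ry+av,x)$ once for sGM and twice for dGM. We first show that an overshoot of this recursion can be sustained by a network.

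\begin{lemma}\label{lem:realize}
Let the roots of $P_L$ lie in the open unit disc. Suppose finitely many linear computations, with inputs in $(-q,q)$, take $(0,0)$ to a pair with $\ex(x,y)>1$. For dGM, suppose also that $\ex(y,x)>1$. Then the method can oscillate.
\end{lemma}
\begin{proof}
The hypothesis persists if $\mu$ is slightly increased and $L$ slightly decreased. It therefore suffices to construct examples that satisfy the inequalities of Assumption~\ref{ass:H} up to an arbitrarily small error.

\emph{The orbit.} Let $v(1-T),\dots,v(0)$ be the given inputs, preceded by zeros. Extend them by $v(k+T)=-v(k)$, and put $N=2T$. There is a unique bounded sequence of pairs $\zeta(k)$, $k\in\mathbb Z$, such that input $v(k)$ takes $\zeta(k)$ to $\zeta(k+1)$. It satisfies $\zeta(k+T)=-\zeta(k)$. As $T\to\infty$, $\zeta(1)$ tends to the given pair. Fix $T$ so that $\zeta(1)$ satisfies the same strict inequalities.

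Choose $\theta\in(0,1/4)$ with $|v(k)|\le q(1-4\theta)$ for all $k$. Let $B_0$ bound the entries of all $\zeta(k)$, and put $B=(1+2\lambda)B_0$.

\emph{A switching function.} For $0\le l,d<N$, let $e^l_d=1$ if $d\le l$ and $e^l_d=-1$ otherwise. On $\R^N$ define
\[
\Psi_0(u)=\sum_{l=0}^{N-1}\frac{v(l)}{q}\min\Big\{1,\frac{(\min_de^l_du_d-2\theta)_+}{1-4\theta}\Big\}.
\]
The summands have disjoint closed supports and are $1$-Lipschitz in the $\infty$-norm, so $\Psi_0$ is $1$-Lipschitz too. Convolve it with a smooth probability density supported in $[-\theta,\theta]^N$. The result $\Psi$ is smooth and $1$-Lipschitz, has bounded second derivatives, and satisfies
\begin{equation}\label{eq:plateau}
\Psi(u)=\begin{cases}0&\text{if }|u_0|<\theta,\\ v(l)/q&\text{if }\min_de^l_du_d>1-\theta.\end{cases}
\end{equation}

\emph{The objective.} Let $J$ be a large power of two. Split $n=NJ$ processors into groups $G_0,\dots,G_{N-1}$ of size $J$, and let all processors be neighbors. Take a $J\times J$ Hadamard matrix with columns indexed by $G_0$. Give each processor $i$ one of its rows $\sigma^i$, using each row $N$ times. Define $A_i:\R^n\to\R^N$ by
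\[
(A_ix)_0=\frac1J\sum_{j\in G_0}\sigma^i_jx_j,\qquad
(A_ix)_d=\frac1J\sum_{j\in G_d}x_j
\]
for $d\ge1$. Put $\psi_i(x)=\Psi(A_ix)$, $\X=[-B_0,B_0]^n$, $\Y=[-B,B]^n$, and
\[
f(x)=\frac L2\|x\|_2^2-qL\sum_ix_i\psi_i(x).
\]
Its Hessian is
\[
H_{ij}=L\delta_{ij}-qL\Big(\nabla_j\psi_i+\nabla_i\psi_j+\sum_{i'}x_{i'}\nabla_i\nabla_j\psi_{i'}\Big).
\]
The Lipschitz bound gives $\sum_j|\nabla_j\psi_i|\le1$. Each first derivative of each $\psi_{i'}$ is at most $1/J$ in magnitude, and each second derivative is $O(1/J^2)$.

For $x\in\Y$, orthogonality of the rows gives $\sum_{i'}(A_{i'}x)_0^2\le NB^2$. By~\eqref{eq:plateau}, all but at most $NB^2/\theta^2$ of the functions $\psi_{i'}$ vanish near $x$. This number does not depend on $J$. The last two terms in the parentheses therefore have absolute row sums $O(1/J)$. Uniformly on $\Y$, we obtain
\[
H_{ii}=L+O(1/J),\qquad\sum_{j\ne i}|H_{ij}|\le L-\mu+O(1/J),
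\]
as required. We also take $J>2B/\theta$.

\emph{The schedule.} Every processor starts with own pair $\zeta(0)$ and computes at all times. At time $k=sN+l$, where $0\le l<N$, processor $i$ uses the pair that processor $j\ne i$ had at time
\[
\tau=\begin{cases}
sN+1&j\in G_d,\ 1\le d\le l,\\
sN+1-T&j\in G_d,\ d>l,\\
sN+1-N&j\in G_0,\ \sigma^i_j=1,\\
sN+1-T&j\in G_0,\ \sigma^i_j=-1.
\end{cases}
\]
On each link, $\tau$ is nondecreasing in $k$ and $0\le k-\tau<2N$. Exactly one nonpositive value of $\tau$ occurs on each link, and we take the corresponding $\zeta(\tau)$ as the initial copy.

We show by induction that every processor has own pair $\zeta(k)$ at time $k$. If this holds up to time $k=sN+l$, then processor $i$'s copy of $j\ne i$ is $\sigma^i_j\zeta(1)$ for $j\in G_0$, and $e^l_d\zeta(1)$ for $j\in G_d$ with $d\ge1$.

Let $w$ be a point at which processor $i$ takes a step at this time. Its own entry may depart from this sign pattern, but that changes each $A_{i'}w$ by at most $2B/J<\theta$. Hence $\min_de^l_d(A_{i'}w)_d>1-\theta$ if $\sigma^{i'}=\sigma^i$, and $|(A_{i'}w)_0|<\theta$ otherwise. By~\eqref{eq:plateau}, every $\psi_{i'}$ is constant near $w$, and
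\[
\nabla_if(w)=L(w_i-v(k)).
\]
The computation is thus the linear computation with input $v(k)$, and the projection is inactive. It returns $\zeta(k+1)$. The orbit is nonconstant because $\zeta(1+T)=-\zeta(1)\ne0$.
\end{proof}

To prove Theorem~\ref{thm:osc}, choose $0<q'<q$ and $l_0$ such that $q'\sum_{l\le l_0}|g_l|>1$. The inputs $q'\sgn g_{l_0},\dots,q'\sgn g_0$ take $(0,0)$ to a pair whose extrapolation equals this number. Now apply Lemma~\ref{lem:realize}. \hfill$\square$

\subsection{Proofs of Theorem~\ref{thm:main} and Corollaries~\ref{cor:contain} and~\ref{cor:over}}\label{app:main}
If $\Gamma_0(1)<\infty$, then the roots of $P_L$ lie in the open unit disc. In that case $\Gamma_0(\rho)$ and $\Gamma(\rho)$ are finite and continuous near $\rho=1$.

\emph{Theorem~\ref{thm:main}.} Partial sums of the inequality $(1+\lambda)|h_l|\le|g_l|+\lambda|h_{l-1}|$ give $\Gamma_0(1)\le\Gamma(1)$. If $q\Gamma(1)<1$ and $\lambda\le1$, then Theorem~\ref{thm:rate}(i) applies for $\rho$ close to $1$.

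Now let $q\Gamma(1)>1$. If the roots of $P_L$ lie in the open unit disc, use Theorem~\ref{thm:osc}. Otherwise, since $0\le r<1$ and $p<1+r$, the Jury criterion gives $p+r\le-1$. For $f(x)=Lx^2/2$ on $[-1,1]$, the pairs $(1,-1)$ and $(-1,1)$ then alternate.

\emph{Corollary~\ref{cor:contain}.} We have $\Gamma(1)\le(1+2\lambda)\Gamma_0(1)$, so both parts of Theorem~\ref{thm:rate} apply for $\rho$ close to $1$.

The definitions of $C_1$ and $C_2$ in~\cite{PZH} give $a<1$ and $r\ge0$, hence $p>0$. They also give $1-\gamma\mu+2(\beta-\gamma\mu\lambda)<1$, which is the inequality $\alpha_2<1$ of~\cite[Theorem~1]{PZH}. In our notation it reads
\[
p+r+qa(1+2\lambda)<1 .
\]
So the parameters lie in $\Par$. Summing $|h_{l+1}|\le p|h_l|+r|h_{l-1}|$ gives $\Gamma_0(1)\le a/(1-p-r)$, and the claim follows.

\emph{Corollary~\ref{cor:over}.} The parameters lie in $\Par$, and $p>0$. By the Jury criterion, the roots of $P_L$ lie in the open unit disc. Condition~\eqref{eq:over} is equivalent to $p\ge2\sqrt r$, that is, to these roots being real.

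(i) Call the roots $0\le s_2\le s_1<1$. Since $(1-s_1)(1-s_2)=a$, we have $s_1\ge1-\sqrt a>0$. Also $\lambda(1-a)\le r\le(1-\sqrt a)^2$, so $\lambda(1+\sqrt a)\le1-\sqrt a$. Equivalently, $2\lambda\le(1+\lambda)(1-\sqrt a)$. It follows that $\Lambda(s_1)\ge\lambda$ and $\Lambda(s_1)>0$.

From $h_l=s_1h_{l-1}+as_2^l$ we get
\[
g_l\ge\Lambda(s_1)h_{l-1}\ge\lambda h_{l-1}\ge0 .
\]
Hence, for $\rho>s_1$,
\[
\lambda\Gamma_0(\rho)/\rho\le\Gamma(\rho)=a\Lambda(\rho)/P_L(\rho).
\]
The polynomial $P_\mu=P_L-qa\Lambda$ is negative at $s_1$ and positive at $1$. So $\rho_\star\in(s_1,1)$ and $q\Gamma(\rho_\star)=1$, and Theorem~\ref{thm:rate}(i) gives the rate $\rho_\star$. One processor minimizing $\mu x^2/2$ on $[-1,1]$ from the pair $(\rho_\star,1)$ attains this rate.

If $\beta>0$, the other root $\rho'=(\beta-\gamma\mu\lambda)/\rho_\star$ lies in $(0,1)$. Then $(1-\rho_\star)(1-\rho')=\gamma\mu$ gives $\rho_\star<1-\gamma\mu$. Finally, $\Gamma_0(1)=a/P_L(1)=1$, so the claim for dGM follows from Corollary~\ref{cor:contain}.

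(ii) The roots now have arguments $\pm\varphi$ with $0<\varphi<\pi/2$. Write a linear computation as $z\mapsto Az+vu$, where $u\ne0$. The matrix $A$ is similar to a contraction composed with a rotation by $\varphi$ for sGM, or by $2\varphi$ for dGM. Either angle lies in $(0,\pi)$, so the vectors $A^lu$, $l\ge0$, positively span the plane.

Constant input $1$ gives $\sum_lA^lu=(1,1)$. We can therefore lower finitely many inputs, keeping them in $[0,1]$, so that the sum becomes $(s,s)$ with $s>1$. Truncate the input sequence and scale it by a factor slightly below $1$. Both extrapolations still exceed $1$. For all small $\mu$ the inputs lie in $(-q,q)$, and Lemma~\ref{lem:realize} applies. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:acc}}\label{app:acc}
We use two technical lemmas. The first writes each partial derivative as the derivative of a fixed local function plus a bounded error.

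\begin{lemma}\label{lem:split}
For each $i$ there is an $m$-strongly convex function $F$ on $\Y_i$, with $2L$-Lipschitz derivative, such that $F(0)=0$, $F'(0)=\nabla_if(0)$, and
\[
|\nabla_if(w)-F'(w_i)|\le c\|w\|_\infty\qquad(w\in\Y).
\]
\end{lemma}
\begin{proof}
For $s\in\Y_i$ with $s\ge0$, let
\[
\chi(s)=\min\{\nabla_if(w):w\in\Y,\ w_i=s,\ \|w\|_\infty\le s\},
\]
and put $F'(s)=\chi(s)+cs$. Let $0\le s<s'$. Raising entry $i$ of a minimizer for $s$ gives $\chi(s')\le\chi(s)+L(s'-s)$.

Next, clip all entries of a minimizer for $s'$ to $[-s,s]$. Entry $i$ falls by $s'-s$, and no other entry moves farther. Diagonal dominance gives $\chi(s)\le\chi(s')-\mu(s'-s)$. Thus the slopes of $F'$ lie in $[m,L+c]\subseteq[m,2L]$.

Given $w$ with $w_i=s\ge0$, let $\bar w$ be its clipping to $[-s,s]$. The coupling bound gives
\begin{gather*}
|\nabla_if(w)-\nabla_if(\bar w)|\le c(\|w\|_\infty-s),\\
0\le\nabla_if(\bar w)-\chi(s)\le2cs .
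\end{gather*}
These imply the error bound. For $s\le0$, use the maximum over $\|w\|_\infty\le|s|$ in place of the minimum and argue symmetrically. The two definitions agree at $0$.
\end{proof}

For vector blocks, $F(s)=f(0,\dots,s,\dots,0)-f(0)$ has the same properties. The rest of the proof applies to both cases.

Since $0$ minimizes $F$ on $\X_i$, we have $F(x)\ge m|x|^2/2$ there. Each step takes the form
\begin{equation}\label{eq:nag}
x^+=\Pi_{\X_i}\big[w_i-\gamma(F'(w_i)-mv)\big],
\end{equation}
with $w_i=\ex(x,y)$ and $|v|\le(c/m)\|w\|_\infty$. For $x,y\in\X_i$ define
\begin{align*}
\Delta(x,y)&=|x|^2-|y|^2+\frac{1-t}{t}|x-y|^2,\\
Q(x,y)&=\frac2mF(x)+\frac{1-2t}{2t}\Delta(x,y).
\end{align*}
The lower bound on $F$ gives
\begin{equation}\label{eq:star}
(1-2t)\Delta(x,y)\le2t\big(Q(x,y)-|x|^2\big).
\end{equation}
The second lemma shows that the gain from $v$ to the extrapolated point is at most one.

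\begin{lemma}\label{lem:energy}
For $x,y\in\X_i$ and $x^+$ as in~\eqref{eq:nag},
\begin{align}
Q(x^+,x)&\le(1-t)Q(x,y)+t|v|^2,\label{eq:Q}\\
|x^+|^2&\le(1-2t)|x|^2+2tQ(x^+,x),\label{eq:X}\\
|\ex(x,y)|^2&\le\max\{|x|^2,Q(x,y)\}.\label{eq:W}
\end{align}
\end{lemma}
\begin{proof}
Note that $t\le1/2$, $\gamma\le1/(2L)$, $\gamma m=2t^2$, and $0\le\beta\le1-2t$. Let $\xi\in\X_i$. Add the projection inequality for~\eqref{eq:nag}, the smoothness inequality from $w_i$ to $x^+$, and the strong convexity inequality from $w_i$ to $\xi$. This gives
\begin{multline}\label{eq:basic}
2\gamma F(x^+)+|x^+-\xi|^2\le2\gamma F(\xi)\\
+(1-2t^2)|w_i-\xi|^2+4t^2\langle v,x^+-\xi\rangle .
\end{multline}
For $\xi=(1-t)x$ we have
\begin{align*}
2\gamma F(\xi)&\le2\gamma(1-t)F(x)-2t^3(1-t)|x|^2,\\
4t^2\langle v,x^+-\xi\rangle&\le2t^3|v|^2+2t|x^+-\xi|^2,\\
|x^+-\xi|^2&=t^2|x|^2+t\Delta(x^+,x).
\end{align*}
Since $\beta+t\le1-t$, we also have
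\begin{align*}
|w_i-\xi|^2&=t^2|x|^2+\beta t(|x|^2-|y|^2)+\beta(\beta+t)|x-y|^2\\
&\le t^2|x|^2+\beta t\Delta(x,y).
\end{align*}
Substitute these in~\eqref{eq:basic}. The terms in $|x|^2$ outside $\Delta$ cancel, because
\[
(1-2t)t^2=(1-2t^2)t^2-2t^3(1-t).
\]
Dividing by $2t^2$ and using $(1-2t^2)\beta=(1-t)(1-2t)$ gives~\eqref{eq:Q}.

Inequality~\eqref{eq:X} follows from~\eqref{eq:star} at $(x^+,x)$ and $\Delta(x^+,x)\ge|x^+|^2-|x|^2$. Finally, $1+\beta\le(1-t)/t$, so
\begin{align*}
|\ex(x,y)|^2&=|x|^2+\beta\big(|x|^2-|y|^2+(1+\beta)|x-y|^2\big)\\
&\le|x|^2+\beta\Delta(x,y)\\
&\le|x|^2+\frac{2t(1-t)}{1-2t^2}\big(Q(x,y)-|x|^2\big).
\end{align*}
The fraction lies in $[0,1]$, which proves~\eqref{eq:W}.
\end{proof}

We now prove the theorem. Put $\delta=\mu/(2m)$, $\eta=1-\delta/2$, and $\varrho=1-t\delta$, so that $c/m=1-2\delta$. Let $\T_i(M)$ be the set of $(x,y)\in\X_i^2$ with
\[
|x|^2\le M,\qquad|y|^2\le M/\varrho,\qquad Q(x,y)\le\eta M .
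\]

\emph{Extrapolations.} On this set, $|\ex(x,y)|\le\sqrt M$ by~\eqref{eq:W}. For dGM we also need the reversed extrapolation, and we have $t\le\delta/5\le1/10$. Write $|x-y|=st\sqrt{M/\varrho}$. Using $|x|^2-|y|^2\ge-2\sqrt{M/\varrho}\,|x-y|$ in~\eqref{eq:star} gives
\[
(1-2t)\big((1-t)s^2-2s\big)\le2,
\]
which forces $s\le4$. Since $\varrho\ge1-t/2$,
\[
|\ex(y,x)|\le(1+4t)\sqrt{M/\varrho}\le(1+5t)\sqrt M\le(1+\delta)\sqrt M .
\]

\emph{Contraction.} Suppose all of a processor's pairs lie in their sets $\T_j(M)$. In either kind of step, $|v|\le(1-2\delta)(1+\delta)\sqrt M$, and so
\begin{equation}\label{eq:v}
|v|^2\le(1-\delta)\eta M .
\end{equation}
By~\eqref{eq:Q}, $Q(x^+,x)\le\varrho\eta M$. By~\eqref{eq:X}, $|x^+|^2\le(1-2t+2t\eta)M=\varrho M$. Each step therefore returns a pair in $\T_i(\varrho M)\subseteq\T_i(M)$.

\emph{Initialization.} Let $D=E(0)$ and $M_0=6D^2/(\delta t^3)$. Let $\mathcal B_i$ be the set of pairs in $\X_i^2$ with $|x|,|y|\le D$. Their extrapolations are at most $3D\le\sqrt{M_0}$. Thus~\eqref{eq:v} holds with $M=M_0$ when all pairs lie in their sets $\T_j(M_0)\cup\mathcal B_j$.

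Consider such a step from $(x,y)\in\mathcal B_i$. Use~\eqref{eq:basic} with $\xi=0$, together with
\[
t\Delta(x^+,x)=|x^+|^2-2(1-t)\langle x^+,x\rangle+(1-2t)|x|^2 .
\]
This gives
\begin{align*}
2t^2Q(x^+,x)&\le10D^2-2t|x^+|^2+2(2t^2|v|+D)|x^+|\\
&\le10D^2+(4t^4|v|^2+D^2)/t .
\end{align*}
Hence $Q(x^+,x)\le|v|^2+3D^2/t^3\le\eta M_0$. With~\eqref{eq:X}, this shows $(x^+,x)\in\T_i(M_0)$.

Lemma~\ref{lem:nested} now applies with $\Z_i(0)=\T_i(M_0)\cup\mathcal B_i$ and $\Z_i(\nu)=\T_i(\varrho^{\nu-1}M_0)$ for $\nu\ge1$. Since $\varrho\ge3/4$, it yields
\[
E(k)^2\le M_0\varrho^{\ops k-2}\le\frac{25m}{\mu t^3}\,e^{-t\delta\,\ops k}D^2 .
\]
Taking square roots completes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
For $\omega\in[\mu,L]$, apply the hypothesis to $\omega x^2/2$ on $[-1,1]$. Small initial pairs never reach the constraint, so both roots of $P_\omega$ have modulus at most $1-\delta$. From $P_L(-1)>0$ we get $\gamma(1+\lambda)\le4/L$. Put $\eta=2\sqrt{m/L}$. Then
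\[
\delta^2\le P_\mu(1)=\gamma\mu\le\eta^2 .
\]
This settles the case $c=0$, so assume $c>0$.

Every problem that satisfies Assumption~\ref{ass:H} with $m$ in place of $L$ has coupling at most $c$. Form $g_l$ with $m$ in place of $L$. Theorem~\ref{thm:osc} then gives $(c/m)\sum_l|g_l|\le1$. Consequently the function
\[
\Theta(s)=\frac{P_\mu(s)}{P_m(s)}=1-\frac cm\sum_{l\ge0}g_ls^{-l-1}
\]
has positive real part for $|s|>1$. Apply the Poisson representation of positive harmonic functions to $\operatorname{Re}\Theta(1/\zeta)$ on the unit disc. It provides a positive measure $\pi$ on the circle such that, for real $s=1/\zeta>1$,
\[
\frac{s+1}{s-1}\Theta(s)=\int\frac{(1+\zeta)^2}{|u-\zeta|^2}\,d\pi(u).
\]
The integrand is nondecreasing in $\zeta\in(0,1)$. The left side is therefore nonincreasing in $s>1$, and we compare its values at $1+\delta$ and $1+\eta$.

Each root $s_0$ of $P_\mu$ satisfies $|1+\delta-s_0|\le2|1-s_0|$, so $P_\mu(1+\delta)\le4\gamma\mu$. Also $P_m(1+\delta)\ge\gamma m$. Hence $\Theta(1+\delta)\le4\mu/m$.

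At $s=1+\eta$ we have $(s-1)(s-\beta)\ge\eta^2$ and $\gamma m\Lambda(s)\le\eta^2(1+\eta)$. Hence $\Theta(1+\eta)\ge1/(2+\eta)$. Combining these bounds gives
\[
\frac1\eta\le\frac{2+\eta}{\eta}\Theta(1+\eta)\le\frac{2+\delta}{\delta}\Theta(1+\delta)\le\frac{12\mu}{m\delta}.
\]
Thus $\delta\le24\mu/\sqrt{Lm}$, which is the stated bound. \hfill$\square$

\end{document}
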